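# A Topological Dichotomy for Constrained Attitude Tracking on SO(3): One Route or Uncountably Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the error functions of geometric control extend from attitude stabilization to attitude tracking under fixed pointing constraints. For any nonempty finite set of keep-out cones, each connected component of the feasible set is of one of two types. If its fundamental group is abelian, it is diffeomorphic to a Lie group, and tracking reduces to regulation with at most four equilibria. Otherwise, no proper Morse error function with a single local minimum has a compatible transport map, and the obstruction persists for general feedback. Consider a time-invariant, locally Lipschitz controller of any finite order that is safe, uniformly bounded, and tracks each command from a dense set of initial states. Such controllers exist, but each has a command under which its motions follow uncountably many different routes around the cones. For disjoint forbidden regions, the second type occurs exactly when there are at least three cones. We also show, under hyperbolicity and general position assumptions, that periodic retargeting on a component of the second type produces positive topological entropy.

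## 1. Introduction

Spacecraft and aerial vehicles often have to follow a moving attitude command while keeping instruments away from bright objects. The topology of the configuration space limits what feedback can do. Even without constraints, continuous time-invariant feedback cannot globally stabilize an attitude [1]. The usual goal is therefore almost global convergence, together with a description of the few motions that fail.

For a fixed target, this goal is attainable on any compact connected manifold, with or without boundary. One takes a navigation function, that is, a Morse function with a single local minimum, and adds damping. The exceptional motions then converge to finitely many unstable equilibria [2, 3].

For a moving target, the standard method pairs an error function with a compatible transport map [4]. Almost global tracking has been obtained by regulating an error state on Lie groups [5] and on homogeneous Riemannian manifolds [6]. Nayak and Banavar [7] proposed an extension to general compact manifolds, subject to the solvability of a linear equation for the input. Welde and Kumar [6] note that this solvability is unresolved, and ask on which manifolds tracking can be reduced to regulation.

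Pointing constraints make this question concrete, because they destroy the symmetry of SO(3). Logarithmic barriers were used with quaternions in [8]. Kulumani and Lee [9] built a barrier error function directly on SO(3), allowed any number of cones, and obtained local adaptive stabilization of a fixed attitude. Later work treats almost global constrained stabilization on spheres [10], reduced-attitude tracking with one cone [11], and sliding mode tracking with several cones on a domain that excludes errors of 180° [12]. These results leave open whether constrained tracking can have the simple global structure of unconstrained tracking.

Known obstructions concern stabilization and safety [1, 13], or the continuity of motion planners [14]. The closest precedent for our result is in surface dynamics. Dragging a point around a sufficiently complicated loop forces chaos [15], as does stirring a planar fluid with three rods [16]. There, entropy comes from exponential growth in the fundamental group of the punctured surface [17]. This argument gives nothing for a rigid body among fixed cones. In dimension three or more, removing the target does not change the fundamental group, and moving the target induces only an inner automorphism.

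This paper shows that an obstruction exists nonetheless, for controllers of every finite order, and identifies exactly the constraints for which it occurs (Theorem 1). If the feasible component has abelian fundamental group, the Lie group method applies. Otherwise the error function method fails, and every safe, uniformly bounded, almost global tracking controller in the class of Section 2.3 has uncountably many essentially different exceptional motions for some command. The proof rests on an alternative. Either the closed loop can replay exponentially many past maneuvers, or there is a command on which a motion that falls behind can never catch up.

## 2. Problem Formulation

### 2.1 Attitude Dynamics

We use the model of [9],

$$
J\dot\Omega+\Omega\times J\Omega=u+W(R,\Omega)\Delta,\qquad \dot R=R\hat\Omega . \tag{1}
$$

Here $R\in\mathsf{SO}(3)$ is the attitude, $\Omega$ is the body angular velocity, $J$ is the inertia matrix, $u$ is the torque, and $\hat xy=x\times y$. The function $W$ is smooth and $\Delta$ is constant. Our obstructions hold for every fixed $\Delta$, and our constructions take $\Delta=0$.

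Tangent vectors are identified with body angular velocities. Gradients, divergences and $\operatorname{dist}$ refer to the norm $\|\Omega\|$, so the distance between two attitudes is their relative rotation angle.

### 2.2 State Inequality Constraints

There are $m\ge1$ constraints

$$
c_i(R)=\cos\theta_i-r_i^TR^Tv_i>0,\qquad r_i,v_i\in\mathsf S^2,\quad 0<\theta_i<\pi . \tag{2}
$$

The sensor axes $r_i$ may differ and the cones may overlap. Keep-in cones are included, since the complement of a cone is a cone.

The forbidden region $\mathcal O_i=\{c_i\le0\}$ is a solid torus around the noncontractible closed geodesic $\{Rr_i=v_i\}$. We call the cones *separated* if these regions are pairwise disjoint. For a single sensor, this means that the closed cones cut out disjoint caps on $\mathsf S^2$.

Let $Q$ be a connected component of the feasible set, and put $P=\prod_ic_i$. Being a polynomial, $P$ has finitely many critical values on $Q$. Fix any $\eta>0$ below all of them and set

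$$
M=\{R\in Q:P(R)\ge\eta\}.
$$

The gradient flow of $P$ shows that the compact manifold $M$ is a deformation retract of $Q$, and that $Q$ is diffeomorphic to its interior. Fix $R_*$ in this interior and write $\Gamma=\pi_1(Q,R_*)$. This group is finitely generated.

### 2.3 Commands, Controllers and Routes

Fix any $\nu>0$. A *command* is a smooth curve $R_d:[0,\infty)\to M$ whose angular velocity satisfies $\|\Omega_d\|,\|\dot\Omega_d\|\le\nu$. Thus commands keep a margin from the cones, and they may be required to be arbitrarily slow.

A *controller* has an internal state $z\in\mathbb R^p$, $p\ge0$. It gives $u$ and $\dot z$ as locally Lipschitz functions of $(R,\Omega,z,R_d,\Omega_d,\dot\Omega_d)$. The state $z$ may contain integrators, filters or parameter estimates. The controller is *static* if $p=0$. The closed-loop state space is $X=Q\times\mathbb R^3\times\mathbb R^p$.

A controller is *admissible* if it satisfies two conditions.

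- **(C1) Safety and uniform boundedness.** For each compact $X_0\subset X$, the motions from $X_0$ under all commands exist for $t\ge0$ and remain in one compact subset of $X$.
- **(C2) Tracking.** For each command, $\operatorname{dist}(R(t),R_d(t))\to0$ for a dense set of initial states in $X$.

Convergence from almost every state implies (C2). No stability property or convergence rate is assumed.

To compare motions, lift a complete Riemannian metric on $Q$ to the universal cover $\tilde Q$. A *time change* is an increasing homeomorphism $\sigma$ of $[0,\infty)$. Two curves $R,R'$ in a compact subset of $Q$ follow the same **route** if some lifts and some time change satisfy

$$
\sup_{t\ge0}\ d_{\tilde Q}\big(\tilde R(t),\tilde R'(\sigma(t))\big)<\infty . \tag{3}
$$

This is an equivalence relation, independent of the chosen metric. It records only the long-term pattern of winding around the forbidden regions.

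All motions that converge to the command follow one route. All motions that converge to a constant attitude also follow one route. Motions in a given compact set that follow different routes are at least some fixed $\delta>0$ apart at arbitrarily late times, under every time change. Otherwise, short geodesics between them would lift to give (3).

## 3. Attitude Tracking on SO(3) with Inequality Constraints

We begin with the topology of the feasible set. A group is *large* if a subgroup of finite index maps onto a nonabelian free group. It is *virtually nilpotent* if a subgroup of finite index is nilpotent. No group has both properties.

**Proposition 1 (Feasible Set).** *Either $Q$ is diffeomorphic to $\mathbb T^k\times\mathbb R^{3-k}$ for some $k\in\{0,1,2\}$, or $\Gamma$ is large. For separated cones, the feasible set is connected, and the first case holds if and only if $m\le2$.*

*Proof.* See Appendix A.1, which deduces this from a theorem of Cooper, Long and Reid. ∎

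### 3.1 Tracking with an Error Function

Let $\Psi:Q\times Q\to[0,\infty)$ be smooth and vanish exactly on the diagonal. Write $e_R$ for its gradient in the first argument. We call $\Psi$ a *tracking navigation function* if the following hold.

1. The set $\{(R,R_d):R_d\in C,\ \Psi\le c\}$ is compact for every compact $C\subset Q$ and every $c$.
2. The function $\Psi(\cdot,R_*)$ is Morse, and $R_*$ is its only local minimum.
3. There is a smooth transport map $\mathcal T(R,R_d)\in\mathbb R^{3\times3}$ such that, along all pairs of curves,

$$
\frac{d}{dt}\Psi(R,R_d)=e_R\cdot(\Omega-\mathcal T\Omega_d). \tag{4}
$$

The first condition is the barrier property. The third is the compatibility condition of [4], which extends the identity $\dot\Psi=e_R\cdot\Omega$ of [9] to a moving target.

**Proposition 2 (Lie Group Case).** *Suppose $Q$ is diffeomorphic to $\mathbb T^k\times\mathbb R^{3-k}$. Then $Q$ has a tracking navigation function. It also has a smooth static admissible controller whose error dynamics are autonomous with $2^k$ equilibria. Every motion of this controller follows the route of the command.*

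*Proof.* See Appendix A.2. ∎

This is the usual Lie group design in suitable coordinates. The next result rules out the method in the remaining case, whatever the formula for $\Psi$.

**Proposition 3 (Obstruction to Error Functions).** *If $Q$ has a tracking navigation function, then $\Gamma$ is virtually nilpotent.*

*Proof.* See Appendix A.3. ∎

### 3.2 Tracking with General Feedback

Almost global tracking itself remains possible. The following construction uses volume expansion in place of a decreasing error function. That idea is due to Rantzer [18], and it has been applied to moving targets in [19].

**Proposition 4 (Existence).** *Every $Q$ has a smooth static admissible controller that tracks each command from almost every initial state.*

*Proof.* See Appendix A.4. ∎

One might hope to simplify the exceptional motions by a better design, or by adding controller states. The central result of this paper shows that this is impossible.

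**Proposition 5 (Uncountably Many Routes).** *Suppose $\Gamma$ is large. For every admissible controller there are a command and a compact set of initial states whose motions follow uncountably many routes.*

*Proof.* See Appendix A.5. ∎

Propositions 1–5 together give the classification.

**Theorem 1 (Dichotomy).** *Let $Q$ be any connected component of the set defined by (2). Exactly one of the following holds.*

**(A)** *The group $\Gamma$ is abelian and $Q$ is diffeomorphic to a Lie group. There is a tracking navigation function, and there is an admissible controller all of whose motions follow the route of the command.*

**(B)** *The group $\Gamma$ is nonabelian and there is no tracking navigation function. Admissible controllers exist, but each of them exhibits uncountably many routes under some command.*

*For separated cones, (B) holds if and only if $m\ge3$.*

A typical proof of almost global tracking first shows that every motion approaches one of finitely many distinguished motions. It then shows that all but one of these are unstable. In case (B), the first statement is false for every admissible controller and some command, even if countably many distinguished motions are allowed.

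The exceptional states may still have measure zero, as Proposition 4 shows. The command in Proposition 5 depends on the controller and need not be periodic.

### 3.3 Periodic Retargeting

With more structure, complicated motion also appears under periodic inputs. Consider a smooth, forward complete closed loop, not necessarily admissible. Let $\Phi_t$ be its flow with the target held at $R_*$, and assume the following.

- **(R)** Every motion converges to one of finitely many equilibria, all hyperbolic. Exactly one equilibrium $x_*$ is stable, and its attitude is $R_*$. Both branches of every one-dimensional unstable manifold converge to $x_*$.

For example, take $\Delta=0$ and a proportional-derivative law based on a proper Morse function with finitely many critical points and a single minimum at $R_*$. If the critical points of index one share a level below those of higher index, then (R) follows from the decrease of energy [2].

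A *tour* is a target input of finite duration, such as a list of set points, whose state transition map $F$ sends $x_*$ into its own basin. Its *class* is the element of $\Gamma$ traced by the motion from $x_*$ during the tour and the subsequent settling. The tour is *regular* if the images under $F$ of the one-dimensional unstable manifolds avoid all stable manifolds of codimension at least two.

**Proposition 6 (Chaos under Periodic Retargeting).** *Assume case (B) and condition (R). For every integer $n\ge2$ there is $\gamma\in\Gamma$ with the following property. For every regular tour of class $\gamma$ and every sufficiently long pause $t$, the period map $\Phi_t\circ F$ has topological entropy at least $\log n$ on a compact forward invariant set.*

*For a static controller, every tour can be made regular by adding an arbitrarily small smooth torque during the tour.*

*Proof.* See Appendix A.6. ∎

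## 4. Examples

**One cone.** The experiment in [9] has one cone, so it belongs to case (A). The coordinates of Proposition 2 are explicit. Let $y\in\mathbb R^2$ be the stereographic projection of $Rr$ from $v$. Feasibility means $\|y\|<\cot(\theta/2)$. Choose a smooth rotation $S(y)$ on this disk that sends $r$ to the direction represented by $y$, and write $R=S(y)\exp(\vartheta\hat r)$. Then

$$
\chi(R)=\left(\vartheta,\ \frac{y}{\sqrt{\cot^2(\theta/2)-\|y\|^2}}\right)
$$

is a diffeomorphism onto $\mathbb T^1\times\mathbb R^2$.

**Four cones.** The main simulation in [9] has one sensor, three cones of half-angle $40^\circ$, and one of half-angle $20^\circ$. After normalization, the inner products among the first three axes are below $0.11<\cos80^\circ$. Their inner products with the fourth axis are below $0.33<\cos60^\circ$. The cones are therefore separated, and this scenario belongs to case (B). No choice of attractive term, barrier or gains gives a tracking navigation function for it.

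**Other systems.** The proofs of Propositions 3 and 5 use neither Euler's equation nor the group structure of SO(3). They apply to mechanical systems on the interior of any compact connected manifold, with commands in a compact deformation retract $M$ as above. In particular, both obstructions hold on closed surfaces of negative Euler characteristic, and for a point robot in a disk with at least two disjoint interior disk obstacles. This gives a necessary topological condition for the reduction sought in [6], within the controller class of Section 2.3.

## 5. Conclusions

We have classified the pointing constraints for which attitude tracking can retain the global structure familiar from Lie groups. This is possible exactly when the feasible component is itself diffeomorphic to a Lie group. For separated cones, the transition occurs at the third cone. Beyond it, every admissible controller has uncountably many routes under some command.

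The results do not cover hybrid or discontinuous feedback, or time-varying laws designed for one known command. Positive entropy under periodic inputs has been proved only under the additional assumptions of Proposition 6.

## Appendix

We use three standard facts from group theory.

- **(G1)** A group is not a finite union of cosets of subgroups of infinite index [20].
- **(G2)** A finitely generated group that is not virtually nilpotent has a nontrivial quotient in which every nonidentity element has an infinite conjugacy class [21].
- **(G3)** Two noncommuting elements of a finitely generated free group freely generate a subgroup. Its inclusion is bi-Lipschitz for the word metrics and injective on ends. A quasi-geodesic in a tree stays within a bounded distance of the geodesic joining its endpoints, with a bound depending only on the quasi-geodesic constants [22].

### A.1 Proof of Proposition 1

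Every smooth sphere in $Q$ bounds a ball in $\mathsf{SO}(3)=\mathbb{RP}^3$. Each $\mathcal O_i$ is connected, misses the sphere, and contains a noncontractible loop. It therefore lies outside the ball, so the ball lies in $Q$. Hence $M$ is irreducible. It is also compact and orientable, with nonempty boundary.

Cooper, Long and Reid proved that a three-manifold with these properties either has large fundamental group, or is an interval bundle over a surface of nonnegative Euler characteristic. See [23] and [24, Theorem 2.1].

In the second case, the surface embeds in $M$. Now $M$ lies in the open solid torus $\mathsf{SO}(3)\setminus\mathcal O_1$, which embeds in $\mathbb R^3$. This excludes the projective plane and the Klein bottle, and irreducibility excludes the sphere. The remaining orientable interval bundles are the ball, the solid torus and $\mathbb T^2\times[0,1]$. Their interiors are the stated Lie groups.

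For separated cones, the feasible set is diffeomorphic to the complement of $m$ disjoint lines in $\mathbb{RP}^3$, so it is connected. Since $\mathbb{RP}^3$ is a rational homology sphere, Alexander duality gives first Betti number $m$. This excludes the first case when $m\ge3$.

The complement of one line is an open solid torus. Two disjoint lines are projectively equivalent to $\{x_1=x_2=0\}$ and $\{x_3=x_4=0\}$, whose complement is $\mathbb T^2\times\mathbb R$. ∎

### A.2 Proof of Proposition 2

Let $\chi:Q\to\mathbb T^k\times\mathbb R^{3-k}$ be a diffeomorphism, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $\frac d{dt}\chi(R)=E(R)\Omega$, with $E(R)$ invertible. Define

$$
e=\chi(R)-\chi(R_d),\qquad U(e)=\sum_{i\le k}(1-\cos e_i)+\frac12\sum_{i>k}e_i^2 .
$$

Then $\Psi=U(e)$ is a tracking navigation function with $\mathcal T=E(R)^{-1}E(R_d)$. The torque

$$
u=\Omega\times J\Omega+JE(R)^{-1}\Big(\tfrac{d^2}{dt^2}\chi(R_d)-\dot E\,\Omega-\nabla U(e)-\dot e\Big)
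$$

gives $\ddot e+\dot e+\nabla U(e)=0$.

The energy $U+\frac12\|\dot e\|^2$ is proper and nonincreasing, which proves (C1). Every solution converges to one of $2^k$ hyperbolic equilibria, and only $e=0$ is stable. This proves (C2). Since $e(t)$ converges, its lift to $\mathbb R^3$ is bounded. Thus (3) holds for $R$ and $R_d$. ∎

### A.3 Proof of Proposition 3

Suppose $\Gamma$ is not virtually nilpotent. Let $\bar\Gamma$ be a quotient given by (G2), and let $\hat Q\to Q$ be the connected regular cover with deck group $\bar\Gamma$. Fix a lift $\hat R_*$ of $R_*$ and put $\psi=\Psi(\cdot,R_*)$.

Each set $\{\psi<c\}$ with $c>0$ is connected, because each of its components contains a local minimum. Now let $c$ be the supremum of the levels for which the cover is trivial over this set. Then $0<c<\infty$. Since loops are compact, the cover is still trivial over $\{\psi<c\}$. Let $V$ be the sheet containing $\hat R_*$, and define

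$$
S=\{g\in\bar\Gamma\setminus\{1\}:\ \overline V\cap g\overline V\ne\emptyset\}.
$$

Every point of $\{\psi\le c\}$ lies in the closure of $\{\psi<c\}$. By the Morse lemma, it has an evenly covered neighborhood that meets $\{\psi<c\}$ in at most two components. Finitely many such neighborhoods cover $\{\psi\le c\}$. Hence $S$ is finite, and the sets $g\overline V$ form a locally finite cover of the preimage of $\{\psi\le c\}$.

If $S$ were empty, $\overline V$ would give a section over the compact set $\{\psi\le c\}$. This section would extend to a neighborhood, and so to a higher sublevel set, contrary to the choice of $c$. Thus $S$ is nonempty.

Let $R_d$ traverse a smooth loop at $R_*$ representing $\gamma\in\bar\Gamma$. By (4), the flow of $\Omega=\mathcal T\Omega_d$ conserves $\Psi$. By the barrier property, it exists in both time directions along the whole loop. It is therefore an isotopy that carries $R_*$ around the loop and whose final map preserves $\psi$.

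Lift this isotopy, starting at the identity. Its final map commutes with deck transformations and sends $g\hat R_*$ to $g\gamma\hat R_*$. It therefore sends $gV$ to $g\gamma V$. Consequently, $g\in S$ implies $\gamma\overline V\cap g\gamma\overline V\ne\emptyset$, that is, $\gamma^{-1}g\gamma\in S$.

Since $\gamma$ was arbitrary, the finite set $S$ contains a nontrivial conjugacy class. This contradicts the choice of $\bar\Gamma$. ∎

### A.4 Proof of Proposition 4

Put $M'=\{R\in Q:P\ge\eta/2\}$ and $s=\operatorname{dist}(R,R_d)$. Choose $\rho>0$ with $3\rho<\min\{\pi,\operatorname{dist}(M,\partial M')\}$.

**An expanding field.** For large $c>0$, the field $Z_0=e^{cP}\nabla P$ has positive divergence on $M'\cap\{P\le\eta\}$, because $\nabla P\ne0$ there.

Given $R_0\in M$, choose a smooth function $b$ with zero integral and compact support in $\operatorname{int}M'$, such that $\operatorname{div}Z_0+b>0$ on $M'$ outside the ball of radius $\rho/2$ about $R_0$. This is done by placing all the negative mass of $b$ in that ball. Since $\operatorname{int}M'$ is connected, de Rham's theorem gives a compactly supported field there with divergence $b$. Add this field to $Z_0$.

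Combine finitely many such fields by a partition of unity in $R_d$, subordinate to the corresponding balls. We obtain a smooth field $Z(R,R_d)$ that equals $Z_0$ where $P\le\eta/2$, and has positive divergence in $R$ on $M'\cap\{s\ge\rho\}$.

**Attraction near the target.** Let $\beta$ be a smooth cutoff equal to one on $[0,\rho]$ and zero beyond $2\rho$. Let $\zeta$ be smooth, equal to $s$ near zero, positive on $(0,3\rho)$ and zero beyond. Choose it so that $\zeta(s)\sin^2(s/2)$ has negative derivative on $[\rho/2,3\rho)$. Define

$$
f=(1-\beta(s))Z+\beta(s)R^TR_d\Omega_d-k_R\,\zeta(s)\nabla s .
$$

On SO(3),

$$
\operatorname{div}(-\zeta\nabla s)=-\frac{(\zeta(s)\sin^2(s/2))'}{\sin^2(s/2)} .
$$

Hence, for large $k_R$, there is $\epsilon>0$ such that $\operatorname{div}f\ge2\epsilon$ on $M'\cap\{s\ge\rho/2\}$ for all command values.

**The controller.** Put $\omega=(\Omega-f)/P$ and

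$$
u=\Omega\times J\Omega+J\big(\dot f+(\dot P-P)\omega\big).
$$

This is a smooth static law, and it gives $\Omega=f+Pe^{-t}\omega(0)$. For a constant $C$,

$$
\dot P\ge\|\nabla P\|^2-CPe^{-t}\|\omega(0)\|\qquad\text{where }P\le\eta/2 .
$$

Thus $P(t)\ge\min\{P(0),\eta/2\}\,e^{-C\|\omega(0)\|}$, which proves (C1). The same differential inequality then shows that every motion eventually remains in $M'$.

Where $0<s\le\rho$, we have $\dot s\le-k_R\zeta(s)+Ce^{-t}\|\omega(0)\|$. A motion with $s\le\rho/2$ at arbitrarily late times therefore has $s\to0$.

Every other motion eventually remains in $M'\cap\{s\ge\rho/2\}$. For fixed $\omega(0)$, the attitude field has divergence at least $\epsilon$ there at all late times. Since $M'$ has finite volume, Liouville's formula shows that the initial attitudes of these motions form a null set. Fubini's theorem completes the proof. ∎

### A.5 Proof of Proposition 5

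**Step 1. Coding commands in a tree.**

Since $\Gamma$ is large, a subgroup $H$ of finite index has a surjection $\phi:H\to\mathbb F$ onto a finitely generated nonabelian free group. Replacing $H$ by its normal core and $\mathbb F$ by the image of that core, we may assume that $H$ is normal.

Let $(\mathsf T,d)$ be the Cayley tree of $\mathbb F$. The graph $\mathsf T/\mathbb F$ is aspherical, so there is a continuous map $\Pi:\tilde Q\to\mathsf T$ with $\Pi(\alpha\tilde R)=\phi(\alpha)\Pi(\tilde R)$ for all $\alpha\in H$.

Choose coset representatives $\gamma_1,\dots,\gamma_q$ for $H$ in $\Gamma$, and put $\phi_i(\alpha)=\phi(\gamma_i\alpha\gamma_i^{-1})$. By (G1), some $a\in H$ lies outside every $\ker\phi_i$. The centralizer of $\phi_i(a)$ is cyclic and so has infinite index. By (G1) again, there is $b\in H$ such that $\phi_i(a)$ and $\phi_i(b)$ do not commute for any $i$.

Represent $a$ and $b$ by smooth loops in $M$ that are stationary near their endpoints. Run them slowly enough to respect the bound $\nu$, with a common duration that we take as the unit of time.

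A *word* will mean a word in the letters $a,b$, without inverses. Every infinite word $w$ defines a command. Write $w_n$ for its prefix of length $n$, also regarded as an element of $H$. By (G3), there are constants $\lambda,C\ge1$, independent of $w$, with the following properties.

- Each $\phi_i$ is injective on finite words, and $d(1,\phi_i(v))\ge|v|/\lambda$.
- The sequence $\phi_i(w_n)$ converges to an end $\xi_i(w)$ of $\mathsf T$, and $w\mapsto\xi_i(w)$ is injective.
- This sequence stays within $C$ of the ray from $1$ to $\xi_i(w)$. Each finite portion stays within $C$ of the segment joining its endpoints.

**Step 2. Coding motions.**

Let $O_*\subset X$ be the product of $Q\cap\{P>\eta/2\}$ with open unit balls in $\Omega$ and $z$. Its preimage $\tilde O_*$ in $\tilde Q\times\mathbb R^3\times\mathbb R^p$ is connected.

Let $K$ be the closure of the set of states reached from $O_*$ under finite words, including the empty word. By (C1), $K$ is compact, and each letter maps it into itself. Let $\tilde K$ be its preimage, and choose a compact set $K_0\subset\tilde K$ with $HK_0=\tilde K$.

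Given a command word and $x\in\tilde K$, let $\tau_x(t)\in\mathsf T$ be the image under $\Pi$ of the lifted attitude. We call $\tau_x$ the *trace* of $x$. It is continuous in $(x,t)$. By compactness and equivariance, there is $L$ such that every trace has diameter at most $L$ on each interval $[n,n+1]$.

If the motion from $x$ converges to the command $w$, its lift converges to a lift of that command. At time $n$, the latter is at $\alpha\gamma_iw_n\tilde R_*$ for some fixed $\alpha\in H$ and $i$. The image of this point under $\Pi$ is $\phi(\alpha)\phi_i(w_n)\Pi(\gamma_i\tilde R_*)$. After enlarging $C$, every converging motion therefore has a *label* $(g,i)$, with $g\in\mathbb F$, such that

$$
d\big(\tau_x(n),\,g\phi_i(w_n)\big)\le C\qquad\text{for all large }n. \tag{5}
$$

For a fixed command, a curve $\tau$ in $\mathsf T$ and an integer $r$, define

$$
Z(\tau,r)=\{x\in\tilde K:\ \sup_t d(\tau_x(t),\tau(\sigma_x(t)))\le r\text{ for some time change }\sigma_x\}.
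$$

Over a compact subset of $Q$, the map $\Pi$ sends pairs at bounded distance to pairs at bounded distance. A curve in $Q$ has countably many lifts. Hence the states in $\tilde K$ that follow any one route are covered by countably many sets $Z(\tau,r)$. It suffices to find a command for which countably many such sets cannot cover $\tilde K$.

**Step 3. The growth of displacements.**

Let $[\,\cdot\,]:\mathsf T\to\mathbb F$ round to a nearest vertex, with ties broken equivariantly. For a finite word $v$, the set of displacements that the closed loop can produce while driven by $v$ is

$$
D(v)=\big\{[\tau_x(0)]^{-1}[\tau_x(|v|)]:\ x\in\tilde K\big\}.
$$

This set is finite, and $D(vv')\subset D(v)D(v')$. With $D_n=\max_{|v|=n}\#D(v)$, submultiplicativity gives

$$
h=\lim_{n\to\infty}\frac{\log D_n}{n}=\inf_{n\ge1}\frac{\log D_n}{n}\ge0 .
$$

We treat the cases $h>0$ and $h=0$ separately.

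**Step 4. The case $h>0$.**

We pass to a limit of well-chosen subwords, in the spirit of Furstenberg's microsets [25]. For each $n$, take a word of length $n$ with at least $e^{hn}$ displacements. Among its suffixes $v$, let $v^{(n)}$ maximize $\#D(v)\,e^{-h|v|/2}$. Then $\#D(v^{(n)})\ge e^{hn/2}$, so $|v^{(n)}|\to\infty$. If $v'$ is obtained by deleting the first $j$ letters of $v^{(n)}$, maximality gives

$$
\#D(v')\le e^{-hj/2}\,\#D(v^{(n)}). \tag{6}
$$

For each element of $D(v^{(n)})$, select one state in $K_0$ that produces it. Let $\mu_n$ be the uniform probability measure on the selected states.

Once $[\tau_x(0)]$ and $[\tau_x(j)]$ are fixed, the total displacement is determined by an element of $D(v')$. Also, $[\tau_x(0)]$ takes finitely many values on $K_0$. Thus (6) gives a constant $C_1$ such that

$$
\mu_n\{x:\ d(\tau_x(j),g)<1\}\le C_1e^{-hj/2}
\qquad(g\in\mathbb F,\ \ j\le|v^{(n)}|). \tag{7}
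$$

Pass to a subsequence along which $v^{(n)}$ converges letter by letter to an infinite word $w$, and $\mu_n$ converges weakly to a probability measure $\mu$ on $K_0$. For fixed $j$ and $g$, the set in (7) is open and eventually independent of $n$. Hence $\mu$ satisfies (7) for the command $w$ and every $j$.

Take finitely many states in $Z(\tau,r)$, and let $x'$ be one for which $\sigma_{x'}(j)$ is largest. For any other of these states $x$, we have $\sigma_x(j)=\sigma_{x'}(t)$ for some $t\le j$. So $\tau_x(j)$ is within $2r+L$ of one of the points $\tau_{x'}(0),\dots,\tau_{x'}(j)$.

The tree has bounded degree. It follows that $[\tau_x(j)]$ takes at most $C_2(r)(j+1)$ values on the whole of $Z(\tau,r)$. By (7), this set has outer $\mu$-measure at most $C_1C_2(r)(j+1)e^{-hj/2}$ for every $j$, so it is null. Countably many such sets cannot cover $K_0$, which settles this case.

**Step 5. The case $h=0$: a command that prevents catching up.**

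For words $v,y$ of the same length $N$, say that $v$ *passes* $y$ if some trace driven by $v$ comes within $C$ of both $g$ and $g\phi_i(y)$ during $[0,N]$, for some $g$ and $i$.

In that event, $\phi_i(y)$ or its inverse lies in $\mathcal B\,D(v')\,\mathcal B$. Here $v'$ is a block of consecutive letters of $v$, and $\mathcal B\subset\mathbb F$ is the ball of radius $C+L+1$. Since each $\phi_i$ is injective on words, $v$ passes at most

$$
2q\,(\#\mathcal B)^2(N+1)^2\max_{n\le N}D_n=e^{o(N)}
$$

of the $2^N$ words of length $N$. Three independent uniformly random words are therefore distinct, with none passing another, with probability tending to one. Fix three such words, with $N>4\lambda C$.

Consider commands $w=V_0V_1V_2\cdots$ in which each $V_k$ is one of these three words and $V_k\ne V_{k-1}$. There are uncountably many such commands. Only countably many ends of $\mathsf T$ are fixed by a nontrivial element of $\mathbb F$, and each $\xi_i$ is injective. We can therefore fix $w$ so that every $\xi_i(w)$ has trivial stabilizer.

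For a label $(g,i)$, put $g_k=g\phi_i(w_{kN})$, so that $g_{k+1}=g_k\phi_i(V_k)$. Let $p_k$ be the point nearest to $g_k$ on the ray from $g$ to $g\xi_i(w)$. By Step 1,

$$
d(g_k,p_k)\le C,\qquad d(g,g_{k+1})\ge d(g,g_k)+N/\lambda-2C .
$$

Thus the points $p_k$ occur in order along the ray, with gaps at least $N/\lambda-3C>C$. Let $\mathsf T_k$ be the closed subtree of points whose geodesic from $g$ contains $p_k$.

We claim that every converging motion with label $(g,i)$ satisfies

$$
\tau_x(kN)\in\mathsf T_{k-1}\qquad\text{for every }k\ge1. \tag{8}
$$

Suppose (8) fails at $k$. To lie in $\mathsf T_k$ at time $(k+1)N$, the trace would have to visit both $p_{k-1}$ and $p_k$ while driven by $V_k$. Then $V_k$ would pass $V_{k-1}$, which is excluded. So (8) fails at $k+1$, and by induction at every later index. But a point outside $\mathsf T_{k-1}$ is more than $C$ from $g_k$. This contradicts (5) and proves the claim.

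Unlike (5), condition (8) is closed in the initial state.

**Step 6. The case $h=0$: repeated splitting.**

For an end $\xi$, let $B_\xi$ consist of all $x\in\tilde K$ that satisfy (8) for some label with $g\xi_i(w)=\xi$. These sets have three properties.

- Each is closed. The stabilizers are trivial, so at most $q$ labels give the end $\xi$.
- They are pairwise disjoint. By (8) and the bound $L$, the trace of every point of $B_\xi$ converges to $\xi$.
- Their union is dense in $\tilde O_*$, by (C2) and Step 5.

Call a connected open set $O\subset\tilde O_*$ *mixed* if it meets at least two of the $B_\xi$. The set $\tilde O_*$ is mixed, since it is $H$-invariant and $\alpha B_\xi=B_{\phi(\alpha)\xi}$.

A mixed set meets infinitely many $B_\xi$. Otherwise, by density, it would be partitioned into finitely many relatively closed sets, at least two of them nonempty. Moreover, if a mixed set $O$ meets $B_\xi$, connectedness gives a point $y\in O\cap B_\xi$ that is not interior to $B_\xi$. By density, every connected open neighborhood of $y$ in $O$ is mixed.

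We now construct mixed sets $O_s$ indexed by finite binary strings, starting from $O_\emptyset=\tilde O_*$. At stage $n$, choose two such points $y$ in each set of the previous stage, so that the $2^n$ corresponding ends are all distinct. Index these points as $y_s$, with $|s|=n$. Their traces converge to distinct ends, so there is a time $t_n$ with

$$
d\big(\tau_{y_s}(t_n),\ \tau_{y_{s'}}([0,t_n])\big)>n\qquad(s\ne s'). \tag{9}
$$

Let $O_s$ be a connected open neighborhood of $y_s$ with compact closure in its parent set. Take these neighborhoods so small that (9) holds for all pairs of points from $O_s$ and $O_{s'}$.

For each infinite binary sequence, choose a point in the intersection of the corresponding nested sets. Let $x,x'$ come from different sequences, and let $\sigma$ be any time change. For each large $n$, either $\sigma(t_n)\le t_n$ or $\sigma^{-1}(t_n)\le t_n$. In both cases, (9) gives a time $t$ with $d(\tau_x(t),\tau_{x'}(\sigma(t)))>n$.

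Thus each set $Z(\tau,r)$ contains at most one of the uncountably many chosen points. By Step 2, the proof is complete. ∎

### A.6 Proof of Proposition 6

**A trapping neighborhood.** Let $\mathcal A$ be the union of $x_*$ and the one-dimensional unstable manifolds. By (R), it consists of finitely many loops at $x_*$, with classes $g_1,\dots,g_k\in\Gamma$. Let $Y$ be the complement of the stable manifolds of codimension at least two.

A motion that starts close enough to a saddle in $\mathcal A$ either converges to that saddle, or follows one of its unstable branches to $x_*$. Hence $Y$ is open, and $\mathcal A$ attracts each compact subset of $Y$ uniformly.

Take a neighborhood $V=U\cup V_1\cup\dots\cup V_k$ of $\mathcal A$ with compact closure in $Y$. Here $U$ is a small ball about $x_*$ whose boundary is crossed inward by the flow. The $V_j$ are thin tubes with disjoint closures around the remaining arcs of the loops, and each $V_j\cap U$ has two components. A *crossing* is a path in $V_j$ that joins these two components.

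A path in $V$ with endpoints in $U$ splits, at points of $U$, into finitely many pieces, each lying in $U$ or in one tube. Its class is the product of the elements $g_j^{\pm1}$ associated with its crossings. Every loop at $x_*$ can be perturbed into $Y$ and then flowed into $V$. Therefore the $g_j$ generate $\Gamma$.

**Choice of the class.** Let $\bar\Gamma$ be a quotient given by (G2). Call $V_j$ *essential* if $g_j$ is nontrivial in $\bar\Gamma$. At least one tube is essential. The centralizers of the corresponding elements have infinite index in $\bar\Gamma$. By (G1), there is $\gamma$ such that, for every essential $j$, the image of $\gamma^{-1}g_j\gamma$ has word length at least $n$ in the images of $g_1,\dots,g_k$.

Consider a regular tour of this class. Shrink $V$ so that $F(\overline V)\subset Y$ and $F(\overline U)$ lies in the basin of $x_*$. For all large $t$, the map $G=\Phi_t\circ F$ sends $\overline V$ into $V$ and $\overline U$ into $U$. The closed-loop motion is a homotopy from the identity to $G$ that carries $x_*$ around $\gamma$. So $G$ sends a crossing of $V_j$ to a path of class $\gamma^{-1}g_j^{\pm1}\gamma$.

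**Counting orbits.** In the cover with deck group $\bar\Gamma$, the lifts of $U$ and of the essential tubes are arranged as a Cayley graph. The lifted image of an essential crossing therefore contains crossings of at least $n$ distinct lifted essential tubes. Iterating $l$ times from one crossing gives $n^l$ points with distinct sequences of lifted tubes.

Any two of these orbits lie in the same lifted tube at some step, and in different lifted tubes at the next. Distinct lifted tubes are uniformly separated, and the lift of $G$ is uniformly continuous over $\overline V$. At the first of these two steps, the projected orbits are therefore at least a fixed $\delta>0$ apart. The entropy of $G$ on $\overline V$ is thus at least $\log n$.

**Regularity.** Suppose $p=0$, and add a torque $u_0(t)$ during the tour. The linearization of (1) along any motion is controllable from $u_0$, since one can prescribe the attitude variation and solve for the torque.

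By compactness of $\mathcal A$, there is a finite-dimensional space $\mathcal U$ of smooth torques such that $u_0\mapsto F_{u_0}(x)$ is a submersion for all $x\in\mathcal A$ and all small $u_0\in\mathcal U$. Consider the pairs $(x,u_0)$ with $x$ on a one-dimensional unstable manifold and $F_{u_0}(x)\notin Y$. They form a countable union of manifolds of dimension at most $\dim\mathcal U-1$, so their projection to $\mathcal U$ is null. Almost every sufficiently small $u_0$ therefore gives a regular tour of the same class. ∎
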